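# Multi-agent Performative Prediction: From an Exact Stability Threshold to Chaos in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent performative prediction model of Piliouras and Yu [20], several learners fit linear models to an outcome that their models move. Exponentiated gradient descent is known to converge there when learning is slow enough. It is known to become chaotic under large collective influence when there are two features and a common learning rate. We prove chaos for any number of features, any positive definite covariance, and arbitrarily unequal learning rates. Unless the stable model is a vertex of the simplex or the midpoint of an edge, there is an explicit threshold, independent of the number of agents, above which the dynamics have positive topological entropy, orbits of all periods, and Li-Yorke chaos. Neither exception can be removed. We also determine exactly which learning rates guarantee global convergence for every regression target.

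## 1 Introduction

A prediction is performative if deploying it changes the data on which it is judged [19]. Piliouras and Yu [20] studied many learners predicting one outcome in this way. They found that the same learning rule converges when the learners are cautious and can be chaotic when their joint influence is large.

Their proof of chaos is one-dimensional. With two features, a common learning rate and a common initial model, the system reduces to an interval map, where period three implies chaos. Either a third feature or a second learning rate breaks this reduction. Yet competing forecasters typically use many correlated signals and tune their algorithms independently.

**Question.** *Does chaos persist with many features and unequal learners? Which prediction problems escape it, and how fast can the agents learn while convergence remains guaranteed?*

### 1.1 The model

We keep the model of [20]. Each of $n$ agents chooses a linear predictor in the simplex over $d$ features with covariance $A$. Agent $i$ has influence $\lambda_i$ on the outcome and runs exponentiated gradient descent with learning rate $\eta_i$. The collective influence is $L=\sum_i\lambda_i$. Our results are expressed through
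$$D=\max_{k,l}\,(A_{kk}-2A_{kl}+A_{ll}),\qquad \alpha_i=2\eta_i(1+L)D .$$
We call $\alpha_i$ the *effective rate* of agent $i$.

### 1.2 Our results

Our main result is Theorem 4.2. We associate to the performatively stable model an explicit margin $\rho$, which is positive unless the model is a vertex or the midpoint of an edge. If $\rho>0$, the dynamics are chaotic whenever
$$\min_i\alpha_i\ge 2^{30}\rho^{-10}\log d .$$
There is no restriction on $n$, on how influence is distributed, or on the ratios $\eta_i/\eta_j$. For a common rate, $\alpha\ge 2^7\rho^{-3}\log d$ suffices. The topological entropy is at least the logarithm of the golden ratio. Corollary 4.3 deduces a carrying capacity as in [20], without the assumptions of two features, diagonal dominance and a common rate.

Both exceptions are necessary (Proposition 4.4). At a vertex, all interior orbits converge at all learning rates. At an edge midpoint, all interior orbits of a single agent approach a cycle of length at most two.

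On the convergent side, Theorem 4.1 shows that all interior orbits converge, for every regression target, if and only if
$$\eta_iD<4\ \text{ for all } i\qquad\text{and}\qquad \sum_i\frac{\lambda_i\eta_iD}{4-\eta_iD}\le 1. \tag{1}$$
For a common rate this is $\alpha\le 8$. The convergence theorem of [20] has a non-explicit threshold and assumes a proper stable point, isolated equilibria and a bounded ratio of rates. We need none of these assumptions.

**Related work.** Chaos for multiplicative weights in congestion games was proved in [18]. Chotibut et al. [9] showed that with two links it occurs at large rates exactly when the interior equilibrium is not the even split. This is the one-dimensional case of our criterion. They also give extensions, including to many parallel links, by reduction to interval maps. Later work on two strategies treats other learning rules [3, 10] and invariant measures [5].

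The closest result for unequal rates is by Bielawski et al. [4], who prove chaos for heterogeneous populations choosing between two resources. Their agents all see the same costs, which again permits a one-dimensional reduction. Here each gradient also depends on the agent's own model, so the disagreement between agents has its own dynamics. We know of no earlier chaos theorem for general covariances in dimension $d\ge3$.

In multi-agent performative prediction, [17] gives contraction conditions, [15] gives a spectral threshold for repeated retraining, and [11] proves stability of mixtures of no-regret iterates. These results concern other dynamics or averaged play.

We use several established ideas. Our chaotic set comes from an orbit that leaves a fixed point and returns to it, as in Marotto's snap-back repellers [16]. We solve for orbits with prescribed itineraries, in the spirit of anti-integrable limits [1] and covering relations [22]. The new ingredients are a two-step return that exists in every simplex of dimension at least two, and a bound on disagreement that is uniform over populations.

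The sufficiency of (1) with strict inequality is the standard descent argument for mirror descent (see [2, 6]). Theorem 4.1 adds the closed form, the boundary case and the converse. Proposition 3.3 extends the time-average convergence of [9], using a perceptron-type comparison like the one in [21].

## 2 Preliminary

### 2.1 Multi-agent Performative Prediction

Let $d\ge 2$, let $\Theta\subset\mathbb R^d$ be the probability simplex, and let $\Theta_S$ be its face on $S\subseteq[d]$. When the agents deploy $\vec\theta=(\theta^1,\dots,\theta^n)\in\Theta^n$, the outcome is $(\theta^0-\sum_i\lambda_i\theta^i)^\top\mathbf x+\mathrm x_0$. Here $\mathbf x$ is the feature vector, $\mathrm x_0$ is noise, and each $\lambda_i>0$. Put $A=\mathbb E[\mathbf x\mathbf x^\top]$ and $b=A\theta^0+\mathbb E[\mathrm x_0\mathbf x]$. Throughout, $A$ is positive definite.

A bar denotes the average with weights $w_i=\lambda_i/L$, as in $\bar\theta=\sum_iw_i\theta^i$. The gradient of agent $i$'s mean squared error on the current distribution is
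$$g^i(\vec\theta)=2A(\theta^i+L\bar\theta)-2b .$$
A profile is *performatively stable* if every $\theta^i$ is supported on the minimal coordinates of $g^i$. There is exactly one such profile [20, Proposition 3.1]. It is $(\theta^*,\dots,\theta^*)$, where the *stable model* $\theta^*$ minimizes $(1+L)\theta^\top A\theta-2b^\top\theta$ over $\Theta$, because this profile satisfies the condition.

On $H=\{u\in\mathbb R^d:\sum_ku_k=0\}$ we use the inner product $\langle u,v\rangle=u^\top Av/D$ and its norm $|u|$. The simplex has diameter $1$ in this norm.

### 2.2 Learning dynamics

The agents run exponentiated gradient descent [13]:
$$\theta^i_{t+1,k}=\frac{\theta^i_{t,k}\exp(-\eta_ig^i_k(\vec\theta_t))}{\sum_l\theta^i_{t,l}\exp(-\eta_ig^i_l(\vec\theta_t))},\qquad \eta_i>0. \tag{2}$$
This defines a continuous map $F:\Theta^n\to\Theta^n$ that preserves supports. An orbit is *interior* if all its coordinates are positive.

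We call $\theta^\circ\in\Theta$ a *fixed model* if $F$ fixes $(\theta^\circ,\dots,\theta^\circ)$. Equivalently, $(1+L)A\theta^\circ-b$ is constant on the support of $\theta^\circ$. The stable model is a fixed model.

### 2.3 Dynamical system

A set is *scrambled* if, for any two distinct points in it, the distance between their iterates has lower limit zero and positive upper limit. A map is *Li-Yorke chaotic* if it has an uncountable scrambled set. Every continuous surjection of a compact metric space with positive topological entropy is Li-Yorke chaotic [7].

Let $\Omega\subset\{0,1\}^{\mathbb N}$ be the set of sequences with no two consecutive ones. The shift on $\Omega$ has dense periodic points and entropy $\log\varphi$, where $\varphi=(1+\sqrt5)/2$. A word indexed by $\mathbb Z/T\mathbb Z$ is *admissible* if its periodic repetition lies in $\Omega$.

## 3 Multi-agent Performative Learning: Geometry of the Stable Point

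We first define the margin, and then show that the face containing $\theta^*$ governs the long-run behavior. The proofs are in Appendix A.

Fix $\theta^\circ\in\Theta$ with support $S$. Let
$$v_k=\mathbf e_k-\theta^\circ,\qquad E=\{u\in H:u_k=0\text{ for }k\notin S\},\qquad P=\Theta_S-\theta^\circ\subset E .$$
If $|S|\ge2$, then $P=\{u\in E:\langle u,\nu_k\rangle\le r_k\text{ for all }k\in S\}$. Here $\nu_k\in E$ is the outer unit normal of the facet opposite $v_k$, and $r_k>0$ is the distance from $0$ to its hyperplane.

**Definition 3.1 (margin).** A vertex has margin $0$. For $|S|\ge 2$, the margin of $\theta^\circ$ is
$$\rho=\max_{j\in S}\ \min\Big\{r_j,\ \min_{k\in S\setminus\{j\}}\big(r_k-r_j|\langle\nu_j,\nu_k\rangle|\big)\Big\}.$$

The normals depend only on $A$ and $S$, so the margin is continuous on the relative interior of each face.

**Proposition 3.2.** *The margin is positive if and only if $\theta^\circ$ is neither a vertex nor the midpoint of an edge. In that case there are a unit vector $\nu\in E$ and a point $p=r\nu$, with $\rho\le r\le 1/2$, such that:*

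- *(G1) $\langle u,\nu\rangle\le r$ for all $u\in P$;*
- *(G2) $P$ contains the closed balls of $E$ of radius $\rho$ around $0$ and $-p$;*
- *(G3) $p+a\in P$ for all $a\in E$ with $a\perp\nu$ and $|a|\le\rho$.*

### Score coordinates

Now let $\theta^\circ$ be a fixed model. Put $\varepsilon=1/(1+L)$ and define an invertible operator on $H^n$ by
$$(MU)^i=\varepsilon U^i+(1-\varepsilon)\bar U .$$
Every interior profile has unique *scores* $X^i\in H$ with $\theta^i_k\propto\exp(\alpha_i\langle X^i,v_k\rangle)$. Write $U^i=\theta^i-\theta^\circ$, and define $s\in H$ by $\langle s,u\rangle=u^\top(A\theta^\circ-\varepsilon b)/D$ for all $u\in H$. Then $\eta_ig^i_k$ equals $\alpha_i\langle (MU)^i+s,v_k\rangle$ plus a term independent of $k$. So (2) becomes
$$X_{t+1}=X_t-MU_t-s. \tag{3}$$
A single vector added to a profile is added to every agent. Since $\theta^\circ$ is fixed, $s\perp E$. If $\theta^\circ=\theta^*$, then also $\langle s,v_k\rangle\ge0$ for all $k$.

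The same calculation, with $k\in S$ and scores $x^i\in E$, conjugates $F$ on the relative interior of $\Theta_S^n$ to
$$x_{t+1}=x_t-Mu_t,\qquad u^i_t=\sigma_i(x^i_t),\qquad \sigma_i(x)=\frac{\sum_{k\in S}e^{\alpha_i\langle x,v_k\rangle}v_k}{\sum_{k\in S}e^{\alpha_i\langle x,v_k\rangle}}. \tag{4}$$

Call $u\in P$ a *$\gamma$-response* to $x\in E$ if $\langle x,u\rangle\ge\langle x,u'\rangle-\gamma$ for all $u'\in P$. The number $\alpha_i\langle x,\sigma_i(x)\rangle$ equals $\log\sum_{k\in S}e^{\alpha_i\langle x,v_k\rangle}$ minus the Shannon entropy of the weights in (4). Hence
$$\sigma_i(x)\text{ is a }(\log|S|/\alpha_i)\text{-response to }x. \tag{5}$$

### The face of the stable model

Take $\theta^\circ=\theta^*$ for the rest of this section.

**Proposition 3.3.** *For all learning rates, along every interior orbit, $\theta^i_{t,k}\to0$ for all $i$ and all $k\notin S$. Moreover, $\frac1T\sum_{t<T}\theta^i_t\to\theta^*$ for all $i$.*

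The proof uses a stability estimate that we will need again. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections of $H$ onto $E$ and $E^\perp$, and split $X^i=x^i+z^i$ accordingly. Then (3) reads
$$x_{t+1}=x_t-M\Pi U(x_t,z_t), \tag{6}$$
$$z_{t+1}=z_t-M\Pi^\perp U(x_t,z_t)-s. \tag{7}$$
Let $m^i=\sum_{k\notin S}\theta^i_k$. The distribution $\theta^i$ conditioned on $S$ is $\theta^*+\sigma_i(x^i)$, and $\Theta$ has diameter $1$. Therefore
$$|\Pi U^i-\sigma_i(x^i)|\le m^i,\qquad |\Pi^\perp U^i|\le m^i. \tag{8}$$

**Lemma 3.4.** *Suppose $S\ne[d]$, and put $f(z)=\max_{i,\,k\notin S}\alpha_i\langle z^i,v_k\rangle$. For every $R$ there is a constant $C$, independent of $T$, with the following property. Let $x_0,\dots,x_T\in E^n$ be any sequence with all $|x^i_t|\le R$, and let $z_t$ follow (7) with $f(z_0)\le-C$. Then $m^i_t\le e^{f(z_0)+C}$ for all $i$ and all $t\le T$.*

## 4 Multi-agent Performative Learning: Convergence and Chaos

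### 4.1 Converging up to the Exact Threshold

**Theorem 4.1 (Convergence).** *Given $A$, $(\lambda_i)$ and $(\eta_i)$, the following are equivalent.*

- *(a) Condition (1) holds.*
- *(b) For every $b\in\mathbb R^d$, every interior orbit converges to the performatively stable point.*
- *(c) For no $b\in\mathbb R^d$ is there an interior orbit of least period two.*

Under (1), the potential of [20] decreases along (2) itself, so no continuous-time approximation is needed. When (1) fails, we place $\theta^*$ near the midpoint of a longest edge and obtain a two-cycle by minimizing a second function. The proof is in Appendix B.

### 4.2 Chaos with Many Features and Unequal Learning Rates

**Theorem 4.2 (Chaos).** *Let $\theta^\circ$ be a fixed model, for example $\theta^*$, with support $S$ and margin $\rho>0$. Suppose that*
$$\min_i\alpha_i\ge 2^{30}\rho^{-10}\log|S|,$$
*or that all the $\alpha_i$ are equal and at least $2^7\rho^{-3}\log|S|$.*

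1. *The relative interior of $\Theta_S^n$ contains a compact set $\Lambda=F(\Lambda)$ on which $F$ has topological entropy at least $\log\varphi$, has periodic points of every least period, and is Li-Yorke chaotic.*
2. *If $\theta^\circ=\theta^*$, then for every $\omega\in\Omega$ there is an interior orbit with*
$$|\bar\theta_t-\theta^*-(\omega_t-\omega_{t+1})p|\le\rho/3\quad\text{for all }t\ge0,$$
*where $p$ is the point from Proposition 3.2.*

Since $|p|\ge\rho$, the three balls in part 2 are disjoint, and $\omega$ can be read off from the average deployed model. So even when $\theta^*$ lies on the boundary, exponentially many distinguishable behaviors arise from interior initial states.

**Corollary 4.3 (carrying capacity).** *Fix $A$ and $b$. Suppose that the minimizer $\theta^\infty$ of $\theta^\top A\theta$ over $\Theta$ is neither a vertex nor an edge midpoint, and let $S$ be its support. There are constants $L_0$ and $C_0$, depending only on $A$ and $b$, such that part 1 of Theorem 4.2 holds for every population with $L\ge\max\{L_0,\ C_0/\min_i\eta_i\}$.*

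**Proposition 4.4 (exceptions).** *If $\theta^*$ is a vertex, every interior orbit converges to the stable point, for every population and all learning rates. If $\theta^*$ is an edge midpoint and $n=1$, every interior orbit converges to a periodic orbit of period at most two, for every learning rate.*

To see the idea behind Theorem 4.2, take one agent with a very large rate, so that (4) is $x\mapsto x-\sigma(x)$. Near $x=0$, the response $\sigma(x)$ sweeps out almost all of $P$. By (G2) it can be close to $0$ or to $-p$, so the score can stay near $0$ or jump to $p$. Near $x=p$, the response sweeps out almost all of the facet normal to $p$. By (G3) it can be close to $p$, so the score can jump back to $0$. These are the transitions of $\Omega$.

The next lemma makes this precise for a whole population, and allows small perturbations. Under (I) we steer every agent separately. Under (II) we steer only the average and show that the agents remain close to it. The proof is in Appendix C.

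**Lemma 4.5 (prescribed itineraries).** *Let $E,P,p,\rho$ be as in Proposition 3.2, and define $M$ using any $\varepsilon\in(0,1]$. Let $\sigma_1,\dots,\sigma_n:E\to P$ be any continuous maps such that $\sigma_i(x)$ is always a $\gamma$-response to $x$. Assume*
$$\text{(I)}\ \ \gamma\le2^{-7}\varepsilon\rho^3\qquad\text{or}\qquad\text{(II)}\ \ 2\gamma+\varepsilon\le2^{-22}\rho^7 .$$
*Then there are $\kappa>0$ and compact sets $Z_0,Z_1\subset E^n$, with $|\bar x-cp|\le\rho/8$ on $Z_c$, that have the following property. For every admissible word $(\omega_t)_{t\in\mathbb Z/T\mathbb Z}$ and all continuous maps $\xi^i_t:\prod_\tau Z_{\omega_\tau}\to E$ with $|\xi^i_t|\le\kappa$, there is $(x_t)\in\prod_tZ_{\omega_t}$ satisfying*
$$x_{t+1}=x_t-Mu_t+\xi_t,\qquad u^i_t=\sigma_i(x^i_t),\qquad t\in\mathbb Z/T\mathbb Z. \tag{9}$$

*Proof of Theorem 4.2.* By (5) we may take $\gamma=\log|S|/\min_i\alpha_i$. Under the first hypothesis, $\gamma\le2^{-30}\rho^{10}$. Then (I) holds if $\varepsilon\ge2^{-23}\rho^7$, and (II) holds otherwise.

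Under the second hypothesis, restrict to the invariant set where all agents use the same model. This is the system of one agent with influence $L$. For one agent $M$ is the identity for every $\varepsilon$, so we may take $\varepsilon=1$, and (I) holds. Thus Lemma 4.5 applies in both cases. The sets $Z_0$ and $Z_1$ are disjoint because $|p|\ge\rho$.

*Part 1.* Take $\xi=0$. Each admissible word gives a periodic orbit of (4) with that itinerary. The word $0$ gives a fixed point, and the word $10^{T-1}$ gives least period $T$ for $T\ge2$.

Let $\Lambda\subset Z_0\cup Z_1$ be the closure of the union of these periodic orbits over all admissible words, identified with a set of profiles through (4). It is compact and $F(\Lambda)=\Lambda$. The itinerary map on $\Lambda$ is continuous and intertwines $F$ with the shift. Its image is the closure of the periodic points of $\Omega$, which is $\Omega$. Entropy does not increase on passing to a factor, so $F|_\Lambda$ has entropy at least $\log\varphi$. Li-Yorke chaos follows from [7].

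*Part 2.* Let $R$ bound all $|x^i|$ on $Z_0\cup Z_1$. Fix $z_0$ with $f(z_0)$ so negative that Lemma 3.4 gives $m^i_t\le\min\{\kappa,\rho/12\}$. If $S=[d]$, simply take $z=0$ and $m=0$.

Given $\omega\in\Omega$ and $T\ge 2$, use the admissible word $\omega_0\cdots\omega_{T-2}0$. For $(x_0,\dots,x_{T-1})$ in the corresponding product of sets $Z_c$, define $z_1,\dots,z_{T-1}$ by (7), and put
$$\xi_t=M\big(u_t-\Pi U(x_t,z_t)\big).$$
These maps are continuous, and $|\xi^i_t|\le\kappa$ by (8). A solution of (9) satisfies (6) for $0\le t\le T-2$. So the interior orbit with initial scores $x_0+z_0$ has $x_t\in Z_{\omega_t}$ for $t\le T-2$.

Let $T\to\infty$ and take a limit point of the initial values $x_0\in Z_{\omega_0}$. The resulting interior orbit has $x_t\in Z_{\omega_t}$ for all $t$. By (6), $\Pi\bar U_t=\bar x_t-\bar x_{t+1}$, which is within $\rho/4$ of $(\omega_t-\omega_{t+1})p$. By Lemma 3.4 and (8), $|\Pi^\perp\bar U_t|\le\rho/12$. Adding the two bounds gives $\rho/3$. ∎

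*Proof of Corollary 4.3.* The point $\theta^\infty$ minimizes $\theta^\top A\theta$ over the affine hull of $\Theta_S$. The minimizer of $\theta^\top A\theta-2b^\top\theta/(1+L)$ over this affine hull tends to $\theta^\infty$ as $L\to\infty$. For $L$ beyond some $L_0$, it is therefore a fixed model with support $S$ and at least half the margin of $\theta^\infty$. Apply Theorem 4.2 to it. ∎

*Proof of Proposition 4.4.* The first claim is the case $|S|=1$ of Proposition 3.3.

For the second, $F$ acts on the edge $\Theta_S$ as
$$q\mapsto \frac{q}{q+(1-q)e^{a(q-1/2)}}$$
for some $a>0$. By [9, Theorem 3.6], every orbit of this map in $(0,1)$ converges to $1/2$ or to one particular two-cycle. So it has finitely many periodic points, all of period at most two. If the periodic points of a continuous interval map form a closed set, then every chain recurrent point is periodic [8].

By Proposition 3.3, the limit set of an interior orbit lies in the edge. The limit set of a precompact orbit is internally chain transitive [12]. It is therefore a finite chain transitive set of periodic points, that is, a single cycle of length at most two. ∎

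## 5 Examples

**The simulations of [20].** These use $A=\mathrm{diag}(3,7)$ and one agent, so (1) reads $\eta(1+L)\le0.4$. The two convergent runs have $\eta(1+L)=0.015$ and $0.12$, and Theorem 4.1 proves their convergence. The chaotic run has $\eta(1+L)=0.75$.

**Isotropic features.** Let $A=I$ and $b=0$. Then $\theta^*$ is uniform, $r_k=(2d(d-1))^{-1/2}$, and $\langle\nu_j,\nu_k\rangle=-1/(d-1)$ for $j\neq k$. Hence
$$\rho=\frac{d-2}{(d-1)\sqrt{2d(d-1)}} .$$
Large rates give chaos for every $d\ge3$. For $d=2$, a single agent is never chaotic. So the chaos theorem of [20] must be read with the asymmetry assumption $\beta_\infty\ne1/2$ that appears in its period-three lemma.

**Diagonally dominant covariances.** Every strictly diagonally dominant $A$ with $d\ge4$ satisfies the hypothesis of Corollary 4.3. Indeed, $\theta^\infty=\mathbf e_k$ would require $A_{kk}\le A_{lk}$ for all $l$, which dominance excludes. The midpoint of the edge $\{k,l\}$ would require
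$$c:=A_{kk}+A_{kl}=A_{ll}+A_{kl}\le A_{jk}+A_{jl}\quad\text{for all }j .$$
Dominance gives $c>0$ and $2c>\sum_{j\ne k,l}(A_{jk}+A_{jl})\ge(d-2)c$, so $d\le3$. For $d\le 3$, the hypothesis still holds if the diagonal entries are distinct.

## 6 Conclusion

Chaos in this model does not depend on having two features or identical learners. It appears at large effective rates for every position of the stable model outside a finite set. Lemma 4.5 uses only continuity and the approximate response property, so it also applies to the score dynamics of other regularized learners.

Several questions remain. Our chaos constants are not optimized, and a wide range of rates lies between the two theorems. We have not classified populations of several agents at an edge midpoint. Finally, as in [20], the chaos is topological: we do not claim that chaotic orbits have positive volume, which can already fail for two strategies (see [5]).

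## A Proofs and Details in Section 3

*Proof of Proposition 3.2.* If $|S|\ge3$, no two facets of the simplex $P$ are parallel, so $|\langle\nu_j,\nu_k\rangle|<1$ for $j\ne k$. Choosing $j$ with the smallest $r_j$ shows $\rho>0$. If $S=\{j,k\}$, then $\nu_k=-\nu_j$, and $\rho>0$ exactly when $r_j\ne r_k$.

Now let $j$ attain the maximum in Definition 3.1, and put $\nu=\nu_j$ and $r=r_j$. Then (G1) holds, and $r_k\ge\rho$ for all $k$. For $k\ne j$ and $|a|\le\rho$,
$$\langle\pm p+a,\nu_k\rangle\le r|\langle\nu_j,\nu_k\rangle|+\rho\le r_k .$$
The constraint of facet $j$ holds for $-p+a$, and it holds for $p+a$ when $a\perp\nu$. This proves (G2) and (G3). Finally, $\pm p\in P$ gives $r\le1/2$. ∎

For the remaining proofs, define a norm on $H^n$ by
$$\|X\|^2=|\bar X|^2+\varepsilon^{-1}\sum_iw_i|X^i-\bar X|^2\ \ge\ \sum_iw_i|X^i|^2 .$$
The profile $MU$ has mean $\bar U$ and deviations $\varepsilon(U^i-\bar U)$. Expanding the square gives, for all $X,U\in H^n$,
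$$\|X-MU\|^2\le\|X\|^2-2\sum_iw_i\langle X^i,U^i\rangle+\sum_iw_i|U^i|^2. \tag{10}$$
Define $o\in H$ by $\langle o,u\rangle=\sum_{k\notin S}u_k$. Then $o\perp E$, and $\langle o,v_k\rangle=1$ for $k\notin S$.

*Proof of Lemma 3.4.* For $k\notin S$, write $\zeta^i_k=\alpha_i\langle z^i,v_k\rangle$. Put $c=d\,e^{2R\max_i\alpha_i}$. When $|x^i|\le R$, the definition of scores gives
$$c^{-1}e^{\zeta^i_k}\le\frac{\theta^i_k}{1-m^i}\le c\,e^{\zeta^i_k}. \tag{11}$$
If $f=f(z)\le0$, it follows that $1-m^i\ge1/(1+dc)$, and hence $\bar m\ge e^f\min_iw_i/(c(1+dc))$. Also $\theta^i_k(f-\zeta^i_k)\le ce^f$, because $\tau e^{-\tau}\le1$ for $\tau\ge0$. So there is a constant $C_1$ such that, whenever $f\le0$,
$$\sum_iw_i\sum_{k\notin S}\theta^i_k\,\frac{f-\zeta^i_k}{\alpha_i}\le C_1\bar m. \tag{12}$$

Put $K=C_1+1$ and $C_2=K|o|\max_i\alpha_i/\sqrt{\min_iw_i}$, and write $f_t=f(z_t)$. We claim that $f_0\le-C_2$ implies $f_t\le f_0+C_2$ for all $t\le T$. By (11), this proves the lemma with $C=C_2+\log(dc)$.

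Suppose the claim first fails at time $t_1$, and let $t_0<t_1$ be the last earlier time with $f_{t_0}\le f_0$. Then $f_{t_0}\le f_t\le0$ for $t_0\le t<t_1$. Set
$$W_t=z_t-z_{t_0}+(t-t_0)s+Ko .$$
By (7), $W_{t+1}=W_t-M\Pi^\perp U_t$. Since $\langle s,v_k\rangle\ge0$, for $k\notin S$ and $t\ge t_0$ we have
$$\langle W^i_t,v_k\rangle\ge K+(\zeta^i_{t,k}-f_{t_0})/\alpha_i. \tag{13}$$
Because $W^i_t\perp E$, we also have $\langle W^i_t,\Pi^\perp U^i_t\rangle=\sum_{k\notin S}\theta^i_{t,k}\langle W^i_t,v_k\rangle$. Combining (8), (10), (12) and (13) gives
$$\|W_{t+1}\|^2-\|W_t\|^2\le(-2K+2C_1+1)\,\bar m_t\le0\qquad(t_0\le t<t_1).$$
Thus $\|W_{t_1}\|\le\|W_{t_0}\|=K|o|$. Now (13) gives $\zeta^i_{t_1,k}\le f_{t_0}+\alpha_i|W^i_{t_1}|\le f_0+C_2$ for all $i$ and $k\notin S$, a contradiction. ∎

*Proof of Proposition 3.3.* Choose $r_0>0$ such that $P$ contains the ball of $E$ of radius $r_0$ around $0$. If $E=\{0\}$, any $r_0$ works. Put $\gamma_0=\log d/\min_i\alpha_i$. Inequality (5), and the same argument applied to all $d$ coordinates, give
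$$\langle x^i,\sigma_i(x^i)\rangle\ge r_0|x^i|-\gamma_0,\qquad\langle X^i,U^i\rangle\ge r_0|x^i|-\gamma_0. \tag{14}$$
At any time when all $m^i_t\le r_0/2$, equations (6), (8), (10) and (14) give
$$\|x_{t+1}\|^2-\|x_t\|^2\le2\gamma_0+1-r_0\sum_iw_i|x^i_t| .$$
Let $G$ be the compact set of $x_t$ where the right side is nonnegative. Such a step cannot leave a ball $\mathcal B=\{\|x\|^2\le\beta\}$ with $\beta\ge\max_{G}\|x\|^2+2\gamma_0+1$. If $S=[d]$, this already shows that $x_t$ is bounded.

Suppose $S\neq[d]$. For $K>0$, let $W_t=X_t+ts+Ko$. We have $\langle s,U^i\rangle\ge0$ and $\langle o,U^i\rangle=m^i$, so (3), (10) and (14) give
$$\|W_{t+1}\|^2-\|W_t\|^2\le2\gamma_0+1-2r_0\sum_iw_i|x^i_t|-2K\bar m_t .$$
Since $\|W_t\|^2\ge 0$, the right side is at least $-1$ at some time $t_0$. At that time $x_{t_0}\in G$ and $\bar m_{t_0}\le(\gamma_0+1)/K$. By (11), taking $K$ large makes $f(z_{t_0})$ as negative as we wish.

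Fix $\mathcal B$, and let $C$ be the constant of Lemma 3.4 for a bound $R$ valid on $\mathcal B$. Take $K$ so large that $e^{f(z_{t_0})+C}\le\min\{1,r_0/2\}$. By induction, for all $t\ge t_0$ we have $x_t\in\mathcal B$ and $m^i_t\le e^{f(z_{t_0})+C}$. So $x_t$ is bounded, and letting $K\to\infty$ shows $m^i_t\to0$.

In both cases $\sum_{t<T}\Pi U_t=M^{-1}(x_0-x_T)$ is bounded, and $\Pi^\perp U_t\to0$ by (8). Hence the time average of $U_t$ tends to zero. ∎

## B Proof and Details for Theorem 4.1

We first show that (1) is equivalent to
$$\frac D4\Big[\Big(\sum_i\lambda_ia_i\Big)^2+\sum_i\lambda_ia_i^2\Big]\le\sum_i\frac{\lambda_i}{\eta_i}a_i^2\quad\text{for all }a\in\mathbb R^n. \tag{15}$$
With $c_i=4/(\eta_iD)-1$, this says $(\sum_i\lambda_ia_i)^2\le\sum_i\lambda_ic_ia_i^2$. Testing on unit vectors forces all $c_i>0$. By Cauchy–Schwarz, which is tight at $a_i=1/c_i$, the inequality then holds exactly when $\sum_i\lambda_i/c_i\le1$. This is (1).

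The potential of [20] is $\Phi(\vec\theta)=\Phi_2(\vec\theta)-2Lb^\top\bar\theta$, where
$$\Phi_2(u)=L^2\bar u^\top A\bar u+\sum_i\lambda_i(u^i)^\top Au^i .$$
It is strictly convex, and $\nabla_{\theta^i}\Phi=\lambda_ig^i$.

**(a) implies (b).** Each $u\in H$ is $\|u\|_1/2$ times a difference of two points of $\Theta$, so $|u|\le\|u\|_1/2$. Hence (15) gives
$$\Phi_2(u)\le\sum_i\frac{\lambda_i}{\eta_i}\|u^i\|_1^2\qquad\text{for all }u\in H^n .$$
For interior $q,q'\in\Theta$, put $\mu_k=(q_k+q'_k)/2$ and $\tau_k=(q_k-q'_k)/(q_k+q'_k)$. Then $\sum_k\mu_k|\tau_k|=\|q-q'\|_1/2$. Using $\tau\operatorname{artanh}\tau\ge\tau^2+\tau^4/3$ and Jensen's inequality,
$$J(q,q'):=\sum_k(q_k-q'_k)\log\frac{q_k}{q'_k}=4\sum_k\mu_k\tau_k\operatorname{artanh}\tau_k\ge\|q-q'\|_1^2+\frac{\|q-q'\|_1^4}{12}.$$
Let $\Delta_t=\vec\theta_{t+1}-\vec\theta_t$. By (2), $g^i(\vec\theta_t)^\top\Delta^i_t=-J(\theta^i_{t+1},\theta^i_t)/\eta_i$. Therefore
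$$\Phi(\vec\theta_{t+1})-\Phi(\vec\theta_t)=\Phi_2(\Delta_t)-\sum_i\frac{\lambda_i}{\eta_i}J(\theta^i_{t+1},\theta^i_t)\le-\sum_i\frac{\lambda_i}{12\eta_i}\|\Delta^i_t\|_1^4 .$$
Since $\Phi$ is bounded, $\Delta_t\to0$. So the limit set of the orbit is connected and consists of fixed points. A fixed point with supports $S_1,\dots,S_n$ is the unique minimizer of $\Phi$ over $\prod_i\Theta_{S_i}$. There are thus finitely many fixed points, and the orbit converges to one of them.

We finish as in [14, 20]. If the limit is not stable, it has a zero coordinate $(i,k)$ at which $g^i_k$ is smaller than the common value of $g^i$ on the support. Then $\theta^i_{t+1,k}/\theta^i_{t,k}$ tends to a limit greater than $1$. This is impossible for a positive sequence tending to zero.

**(b) implies (c).** A convergent orbit cannot have least period two.

**(c) implies (a).** Suppose (15) fails at $a$. Relabel the features so that the pair $1,2$ attains $D$, and put $\hat u^i=a_i(\mathbf e_1-\mathbf e_2)/2$. Then $\Phi_2(\hat u)$ is the left side of (15). For an interior point $\theta^*$ close enough to $(\mathbf e_1+\mathbf e_2)/2$,
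$$\sum_i\frac{\lambda_i}{\eta_i}\sum_k\frac{(\hat u^i_k)^2}{\theta^*_k}<\Phi_2(\hat u). \tag{16}$$
Take $b=(1+L)A\theta^*$. With $\psi(y)=y\log y$, minimize
$$\Psi(u)=\sum_i\frac{\lambda_i}{\eta_i}\sum_k\big[\psi(\theta^*_k+u^i_k)+\psi(\theta^*_k-u^i_k)\big]-\Phi_2(u)$$
over the compact set $\{u\in H^n:|u^i_k|\le\theta^*_k\text{ for all }i,k\}$.

By (16) and a second-order expansion, $0$ is not a minimizer. A minimizer $u$ satisfies all the inequalities strictly: otherwise, since $\psi'(0^+)=-\infty$, moving it toward $0$ would decrease $\Psi$. So $u\ne0$, and the first-order condition says that, up to multiples of the all-ones vector,
$$\log(\theta^*+u^i)-\log(\theta^*-u^i)=2\eta_iA(u^i+L\bar u)\quad\text{for all }i.$$
At the profiles $\theta^*\pm u$, the gradients are $g^i=\pm2A(u^i+L\bar u)$. Hence $F$ exchanges these two distinct interior profiles, and (c) fails. ∎

## C Proof and Details for Lemma 4.5

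We build two cells, around $0$ and $p$, and apply Brouwer's fixed point theorem to whole periodic sequences. Recall that $\rho\le r\le1/2$, and that $P$ contains $0$ and has diameter at most $1$.

Fix $0<\delta\le\rho^2/32$. Let $Q_0$ be the identity on $E$, and let $Q_1$ be the orthogonal projection of $E$ onto $\nu^\perp$. Define the compact convex cells
$$B_0=\{x\in E:|x|\le\delta\},\qquad B_1=\{x\in E:|Q_1x|\le\delta,\ |\langle x,\nu\rangle-r|\le3\delta/\rho\}.$$
Let $\pi$ be the nearest-point projection onto the ball $B_0$. Since $\delta\le\delta/(2\rho)$, every point of $B_c$ is within $7\delta/(2\rho)\le\rho/8$ of $cp$. Consequently,
$$|x-x'+\xi-(c-c')p|\le8\delta/\rho\qquad\text{for }x\in B_c,\ x'\in B_{c'},\ |\xi|\le\delta. \tag{17}$$

**Claim C.1.** *Let $c,c'\in\{0,1\}$ with $(c,c')\ne(1,1)$. Let $x\in B_c$, and let $u$ be a $(\rho\delta/4)$-response to $x$.*

- *(i) If $c=1$, then $0\le r-\langle u,\nu\rangle\le2\delta/\rho$.*
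- *(ii) If $q\in E$ satisfies $|q-(c-c')p|\le\rho/2$ and $Q_cx=\pi(Q_c(x-u+q))$, then $Q_cu=Q_cq$.*

*Proof.* Put $a=Q_cx$. If $c=1$, write $x=a+\tau\nu$, where $\tau\ge r-3\delta/\rho\ge3\rho/4$. Compare $u$ with $p+\rho a/|a|$, which lies in $P$ by (G3), or with $p$ if $a=0$. This gives
$$\tau(r-\langle u,\nu\rangle)+\rho|a|\le\langle a,u\rangle+\rho\delta/4. \tag{18}$$
The right side is at most $9\delta/8$. Together with (G1), this proves (i).

For (ii), suppose $Q_cu\ne Q_cq$. The projection identity then forces $|a|=\delta$, with $Q_c(q-u)$ a positive multiple of $a$. So $\langle a,u-q\rangle<0$. We contradict this in each case.

If $c=0$, then $q+\rho a/(2\delta)\in P$ by (G2). Comparing $u$ with this point gives $\langle a,u-q\rangle\ge\rho\delta/2-\rho\delta/4>0$.

If $c=1$, then $c'=0$. By (18) and (G1), $\langle a,u\rangle\ge3\rho\delta/4$, while $\langle a,q\rangle=\langle a,q-p\rangle\le\rho\delta/2$. ∎

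In both cases of the lemma, we write $\Delta_t=x_t-x_{t+1}+\xi_t$. Equation (9) is then $Mu_t=\Delta_t$.

### Case (I): steering every agent

Take $\delta=\varepsilon\rho^2/32$, $\kappa=\delta$ and $Z_c=B_c^n$. Hypothesis (I) says $\gamma\le\rho\delta/4$. For $(x_t)\in\prod_tZ_{\omega_t}$, put $q_t=M^{-1}\Delta_t$, that is,
$$q^i_t=\varepsilon^{-1}\Delta^i_t-(\varepsilon^{-1}-1)\bar\Delta_t .$$
By (17), $q^i_t$ is within $16\delta/(\varepsilon\rho)=\rho/2$ of $(\omega_t-\omega_{t+1})p$. Consider the continuous map that simultaneously replaces every $x^i_t$ by
$$\pi\big(Q_{\omega_t}(x^i_t-u^i_t+q^i_t)\big)+\omega_t\,\big\langle x^i_{t+1}+(Mu_t)^i-\xi^i_t,\ \nu\big\rangle\,\nu. \tag{19}$$

If $\omega_t=0$, this point lies in $B_0$. If $\omega_t=1$, then $x^i_{t+1}\in B_0$, and $(Mu_t)^i$ is a convex combination of the $u^j_t$. By Claim C.1(i), the coefficient of $\nu$ is within $2\delta+2\delta/\rho\le3\delta/\rho$ of $r$, so the point lies in $B_1$.

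The map therefore sends the compact convex set $\prod_tZ_{\omega_t}$ to itself, and it has a fixed point. There, Claim C.1(ii) gives $Q_{\omega_t}u^i_t=Q_{\omega_t}q^i_t$ for all $i$, and hence $Q_{\omega_t}(Mu_t)^i=Q_{\omega_t}\Delta^i_t$. When $\omega_t=1$, the second term of (19) gives equality of the $\nu$-components too. So $Mu_t=\Delta_t$.

### Case (II): steering the average

Take $\delta=\rho^2/128$ and $V=2^{-20}\rho^6$. On the space of $y\in E^n$ with $\bar y=0$, define
$$N(y)=\max\Big\{\max_i|y^i|^2,\ \ V^{-1}\sum_iw_i|y^i|^2\Big\}.$$
The sets $Y_0=\{N\le1\}$ and $Y_1=\{N\le1-\varepsilon\rho/2\}\subset Y_0$ are compact and convex. For $x\in E^n$ write $y^i=x^i-\bar x$, and set
$$Z_c=\{x:\bar x\in B_c,\ y\in Y_c\}.$$
For $x\in Z_c$, $u^i=\sigma_i(x^i)$ and any $u'\in P$,
$$\langle\bar x,\bar u-u'\rangle=\sum_iw_i\langle x^i,u^i-u'\rangle-\sum_iw_i\langle y^i,u^i-u'\rangle\ge-\gamma-\sqrt V\ge-\rho\delta/4. \tag{20}$$
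So $\bar u$ is a $(\rho\delta/4)$-response to $\bar x$. The next claim shows that each visit to $B_0$ repairs the disagreement that a visit to $B_1$ may create.

**Claim C.2.** *Let $(c,c')\ne(1,1)$ and $x\in Z_c$, and suppose $|\bar u-(c-c')p|\le\rho/16$. Then $y^i_+=y^i-\varepsilon(u^i-\bar u)$ satisfies*
$$N(y_+)\le\big(1-(1-c)\varepsilon\rho\big)N(y)+\varepsilon\rho/4 .$$

*Proof.* We have $\bar u\in P$. If $c=0$, then by (G2) the whole ball of radius $\rho/2$ around $\bar u$ lies in $P$. Hence
$$\langle x^i,u^i-\bar u\rangle\ge(1-c)\rho|x^i|/2-\gamma .$$
Put $\mu=2\gamma+\varepsilon$, so that $\mu\le\rho V/4$ by (II). Expanding $|y^i_+|^2$ and using $|u^i-\bar u|\le1$ gives
$$|y^i_+|^2\le|y^i|^2-(1-c)\varepsilon\rho|x^i|+\varepsilon\mu+2\varepsilon\langle\bar x,u^i-\bar u\rangle. \tag{21}$$

First average (21) with the weights $w_i$. The last term vanishes. Since $|y^i|\le1$,
$$\sum_iw_i|y^i|^2=\sum_iw_i\langle y^i,x^i\rangle\le\sum_iw_i|x^i| .$$
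Dividing by $V$ gives the claimed bound for the second entry of $N$.

Now fix $i$. If $c=0$, then $|\bar x|\le\delta$ and $|x^i|\ge|y^i|^2-\delta$. So (21) gives
$$|y^i_+|^2\le(1-\varepsilon\rho)|y^i|^2+\varepsilon(\mu+3\delta),$$
and $\mu+3\delta\le\rho/4$. If $c=1$, then (G1) gives $\langle p,u^i\rangle\le\langle p,p\rangle$, so
$$\langle\bar x,u^i-\bar u\rangle\le|\bar x-p|+\langle p,p-\bar u\rangle\le\rho/32+\rho/32 .$$
Thus $|y^i_+|^2\le|y^i|^2+\varepsilon(\mu+\rho/8)\le|y^i|^2+\varepsilon\rho/4$. ∎

By uniform continuity, choose $0<\kappa\le\delta$ such that adding $(\xi^i-\bar\xi)_i$ to a point of $Y_0$ raises $N$ by at most $\varepsilon\rho/4$ whenever all $|\xi^i|\le\kappa$.

Use the coordinates $(\bar x_t,y_t)$ on $\prod_tZ_{\omega_t}$. Simultaneously replace each $\bar x_t$ by
$$\pi\big(Q_{\omega_t}(\bar x_t-\bar u_t+\bar\Delta_t)\big)+\omega_t\,\langle\bar x_{t+1}+\bar u_t-\bar\xi_t,\ \nu\rangle\,\nu,$$
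and each $y_{t+1}$ by the point of $Y_{\omega_{t+1}}$ nearest, in any fixed Euclidean norm, to
$$\hat y_{t+1}=\big(y^i_t-\varepsilon(u^i_t-\bar u_t)+\xi^i_t-\bar\xi_t\big)_i .$$
As in Case (I), inequality (20) and Claim C.1(i) show that this is a continuous self-map of a compact convex set. Take a fixed point.

By (17), $\bar\Delta_t$ is within $8\delta/\rho=\rho/16$ of $(\omega_t-\omega_{t+1})p$. Claim C.1(ii), together with the $\nu$-component when $\omega_t=1$, gives $\bar u_t=\bar\Delta_t$. So Claim C.2 applies at every $t$:

- If $\omega_t=0$, then $N(\hat y_{t+1})\le(1-\varepsilon\rho)+\varepsilon\rho/2$, so $\hat y_{t+1}\in Y_1\subset Y_0$.
- If $\omega_t=1$, then $N(\hat y_{t+1})\le(1-\varepsilon\rho/2)+\varepsilon\rho/2=1$, and $\omega_{t+1}=0$.

In both cases $\hat y_{t+1}\in Y_{\omega_{t+1}}$, so $y_{t+1}=\hat y_{t+1}$. Adding this identity to $\bar x_{t+1}=\bar x_t-\bar u_t+\bar\xi_t$ gives (9). This completes the proof of Lemma 4.5. ∎
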